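# Minimax exponents in additive Hilbertian regression with two nominal predictors having more levels than observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study additive regression of a Hilbertian response on continuous and discrete predictors when two nominal predictors have comparable, growing numbers of levels $k_1$ and $k_2$. The design density is unknown and bounded away from zero and infinity relative to the uniform law. The response has a bounded conditional second moment, and the continuous components have $s\ge2$ bounded derivatives. We determine how well the other components can be estimated at a point. Put $k=\sqrt{k_1k_2}$. The rates $n^{-s/(2s+1)}$ for continuous components and $n^{-1/2}$ for discrete ones with a fixed number of levels are attained if $\limsup k/n<1$, and are unattainable if $\liminf k/n>1$. If $k=n(\log n)^\alpha$ with $\alpha>0$, the minimax rates are $n^{-s/(2s+1+2s\alpha)+o(1)}$ and $n^{-1/(2+2\alpha)+o(1)}$. They are attained by a new estimator built from alternating sums along paths in the graph of observed levels. The lower bound holds even for Gaussian errors and design densities that converge uniformly to one.

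**MSC2020 subject classifications:** Primary 62G08; secondary 62G20, 62C20.

**Keywords and phrases:** Additive model, Hilbertian response, mixed predictor, minimax rate, two-way fixed effects.

## 1. Introduction

Nominal predictors that identify persons, firms or products may have about as many levels as there are observations. Two such predictors are often crossed, as in matched employer–employee data. Their own effects cannot be estimated accurately, but one still wants to estimate the effects of the other predictors.

Smooth backfitting for Hilbertian responses was developed in [10], and Jeon, Park and Van Keilegom [11] extended it to mixed predictors and incomplete responses. Theorem 4 of [11] gives the rate $n^{-2/5}$ for continuous components at interior points and for discrete components, up to terms due to discrete smoothing and incompleteness. Their Theorem 6 gives $n^{-1/2}$ in the absence of continuous predictors. Both results keep the numbers of levels fixed. Root-$n$ estimation of a linear part of fixed dimension is treated in [3, 20]. The additive models in [5, 6] have a growing number of components, but their effective dimension is small relative to $n$.

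Linear models with many levels have been studied extensively. The theory in [2] allows the rank of the nuisance design to be a fraction less than one of $n$, and [17] treats sparse two-way designs. The role of the graph of observed levels is examined in [12], and more recently in [8] for ridge regression and in [7] for inference based on cycles. The closest minimax analysis that we know is [21]. For one discrete covariate with $k$ levels and a homogeneous treatment effect, it obtains a mean squared error of order $1/n+k/n^2$. We know of no corresponding result for two crossed predictors with more levels than observations. In that case the graph can be nearly a forest, so that least squares has only $O_p(1)$ residual degrees of freedom.

The aim of this paper is to extend the rate theorem of [11] into this range and to find the exact exponents. Let $\mathbb H\ne\{0\}$ be a separable Hilbert space, whose operations we write in the ordinary way. The model is

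$$
\mathrm E(Y\mid W)=m(Z)+\sum_{j=1}^{d_u}m_{u,j}(U_j),\qquad m(Z)=\sum_{j=1}^{d_x}m_{x,j}(X_j)+\sum_{j=1}^{d_v}m_{v,j}(V_j). \tag{1.1}
$$

Here $Y\in\mathbb H$, $Z=(X,V)$ and $W=(Z,U)$. Each $X_j$ lies in $[0,1]$, and each $V_j$ is nominal or ordinal with a fixed number of values, at least two. Each $U_j$ lies in a set $\mathcal U_j$ whose cardinality $k_j$ may depend on $n$. The numbers $d_x$, $d_v$ and $d_u\ge1$ are fixed.

Our main results concern $d_u=2$ and $k_1\asymp k_2$, under the density, smoothness and moment bounds in Condition (C) below. The univariate rates persist up to the threshold $k=\sqrt{k_1k_2}=n$ and fail beyond it. For $k=n(\log n)^\alpha$, we obtain matching upper and lower bounds on the exponent of the pointwise error. For example, with two derivatives and $k=n\log n$, the rate $n^{-2/5}$ becomes $n^{-2/9+o(1)}$ and $n^{-1/2}$ becomes $n^{-1/4+o(1)}$. With the single covariate of [21], the same number of levels costs only a logarithmic factor.

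Several of our tools have precedents. Bias correction by higher-order U-statistics is developed in [15], and [13] combines it with polynomial approximation when the dimension exceeds the sample size. Counting self-avoiding paths is familiar from community detection [14]. Our filter is a form of Prony's method, and it is accurate for the same reason that conjugate gradients converge superlinearly [18]. The lower bound uses moment matching, as in [19], and a reweighted prior of the kind used for planted models [4]. The new ingredients are a path functional that removes both nominal effects without knowledge of their marginal laws, and a prior that hides confounding from all short paths while keeping the model exactly additive.

Section 2 describes the estimators, Section 3 states the results and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Methodology

### 2.1. General setting

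As in [11], an incomplete response is replaced by a synthetic response $\psi$ with $\mathrm E(\psi\mid W)=\mathrm E(Y\mid W)$. The pairs $(W_i,\psi_i)$, $1\le i\le n$, are i.i.d., and we observe $W_i$ and an estimate $\hat\psi_i$. For complete data, $\hat\psi_i=\psi_i=Y_i$.

Let $\nu$ be the uniform probability measure on the range of $W$, or of any of its subvectors, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\nu$. We center the components of $m$ with respect to $\nu$. This differs from the normalization in [11] only by constants. Fix an integer $s\ge2$ and $B>0$. Let $\mathcal A$ be the class of centered additive maps $m$ such that each $m_{x,j}$ is $s$ times continuously differentiable, and all components and these derivatives are bounded in norm by $B$.

Consider the centered real additive functions of $z$ whose continuous components are polynomials of degree less than $s$ on each of $J$ equal intervals. Let $\Phi$ be the column vector of an orthonormal basis of this space, and let $m_J$ be the projection of $m$ on it. Then

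$$
\sup_z|\Phi(z)|^2\le CJ,\qquad \sup_z\|m(z)-m_J(z)\|\le CJ^{-s}\quad(m\in\mathcal A). \tag{2.1}
$$

Throughout, $c$ and $C$ are positive constants that depend only on fixed parameters.

### 2.2. Least squares estimation

Let $\Omega$ be the orthogonal projection of $\mathbb R^n$ onto the orthogonal complement of all level indicators of $U_1,\dots,U_{d_u}$. Take $J=\lceil n^{1/(2s)}\rceil$, let $\boldsymbol\Phi$ have rows $\Phi(Z_i)^\top$, and put

$$
\hat\theta=(\boldsymbol\Phi^\top\Omega\boldsymbol\Phi)^{-1}\boldsymbol\Phi^\top\Omega\,(\hat\psi_1,\dots,\hat\psi_n)^\top .
$$

The discrete components of $\hat\theta^\top\Phi$ are our estimators $\hat m_{v,j}$. Following the idea of resmoothing in [9], we obtain $\hat m_{x,j}$ by projecting the corresponding component on the piecewise polynomials of degree less than $s$ on $\lceil n^{1/(2s+1)}\rceil$ equal intervals. Here and below, an estimator is set to zero when it is undefined.

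### 2.3. Path statistics

Let $d_u=2$. Regard observation $i$ as an edge joining $U_{i1}$ and $U_{i2}$ in a bipartite multigraph. A *path* passes through distinct vertices. Let $\mathcal I_l$ be the set of paths $I=(i_1,\dots,i_{2l})$ with $2l$ edges that start in $\mathcal U_1$. For a function $f$ of an observation, put $f_I=f_{i_1}-f_{i_2}+\dots-f_{i_{2l}}$. Define

$$
\hat N_l=w_l|\mathcal I_l|,\qquad \hat M_l=w_l\sum_{I\in\mathcal I_l}f_I\otimes g_I,\qquad w_l=\frac{k_1^{l-1}k_2^l}{n(n-1)\cdots(n-2l+1)},
$$

where $f$ and $g$ take values in Hilbert spaces. In an alternating sum, the nominal effects cancel except at the two ends of the path. We remove the end effects by filtering the sequence $\hat M_l$.

For a polynomial $Q(\zeta)=\sum Q_i\zeta^i$, write $|Q|_1=\sum|Q_i|$ and $Q(T)x_l=\sum Q_ix_{l+i}$. Given an integer $L$, put

$$
q=\lceil L/\log L\rceil,\quad \ell=L-6q-2,\quad H=\exp(L/\sqrt{\log L}),\quad \tilde\sigma=\hat N_{\ell+1}/\hat N_\ell .
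$$

Choose a real number $t$ and a real polynomial $Q$ of degree at most $3q$ to minimize

$$
\max_{\ell\le l\le\ell+3q}\Big\{|(T-t)Q(T)\hat N_l|+\|(T-t)^2Q(T)\hat M_l\|\Big\} \tag{2.2}
$$

subject to $|t-\tilde\sigma|\le H^{-2}$, $Q(t)=1$ and $|Q|_1\le H$. For fixed $t$ this is a convex problem. Set

$$
\hat\Gamma(f,g)=t^{-\ell}(T-t)Q(T)\hat M_\ell .
$$

We shall see that this estimates a weighted partial covariance $\Gamma(f,g)$, which is unchanged when additive functions of $U$ are added to $g$.

### 2.4. Estimation of the component maps

Let $\Psi(z)$ collect the indicators $1(v_j=v)$ and the functions $1_{[0,x_j]}\in L^2[0,1]$. For $m\in\mathcal A$ define the linear map

$$
\mathsf A_m(y,w)=y-\sum_j\int_0^1m_{x,j}'(t)w_j(t)\,dt-\sum_{j,v}m_{v,j}(v)w_{j,v}.
$$

Its norm is at most $C$, and $\mathsf A_m(\psi,\Psi(Z))$ equals $\psi-m(Z)$ up to a constant. Let $\hat m$ minimize, to within $1/n$,

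$$
\|\mathsf A_{m'}\hat\Gamma(f,(\hat\psi,\Psi))\|\quad\text{over } m'\in\mathcal A, \tag{2.3}
$$

where $\mathsf A_{m'}$ acts on the second tensor factor. For $0<\varepsilon<1$ and a target rate $\rho$, specified in Theorem 2, we use

$$
L=\big\lceil(1+\varepsilon/2)\log(1/\rho)/\log\log n\big\rceil. \tag{2.4}
$$

To estimate $m_{x,j}$ at $x$, take $J=\lceil\rho^{-1/s}\rceil$ and let $I_x$ be an interval of the partition that contains $x$. We use $f=(\Phi,\chi_0,\dots,\chi_{s-1})$ in (2.3), where $\chi_a(z)=J1_{I_x}(x_j)\{J(x_j-x)\}^a$.

To estimate $m_{v,j}(v)$, take $J=\lceil\rho^{-1/2}\rceil$ and compute $\hat m$ with $f=\Phi$. Let $b$ be the vector of values at $v$ of the $V_j$-components of $\Phi$. From the first $\lceil n/\log\log n\rceil$ observations compute $\hat G=J^{1/2}\hat\Gamma(\Phi,J^{-1/2}\Phi)$ and $\hat f=b^\top\hat G^{-1}\Phi$. The estimator is

$$
\tilde m_{v,j}(v)=\hat m_{v,j}(v)+\mathsf A_{\hat m}\hat\Gamma(\hat f,(\hat\psi,\Psi)), \tag{2.5}
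$$

where the last $\hat\Gamma$ uses the remaining observations.

## 3. Theory

### 3.1. Conditions

Fix $\Lambda>1$.

**Condition (C).**

- (C1) *The density $p$ of $W$ with respect to $\nu$ satisfies $\Lambda^{-1}\le p\le\Lambda$.*
- (C2) *The model (1.1) holds with $m\in\mathcal A$.*
- (C3) $\mathrm E(\|\psi\|^2\mid W)\le B^2$.
- (C4) $\sum_{i=1}^n\|\hat\psi_i-\psi_i\|^2=O_p(1)$.

**Condition (K).** *$d_u=2$ and $\Lambda^{-1}\le k_1/k_2\le\Lambda$. We write $k=\sqrt{k_1k_2}$.*

The upper bounds hold along every sequence of distributions satisfying these conditions, and so are uniform. Condition (C1) is the density bound of [11], made uniform in the numbers of levels. No smoothness of $p$ is needed.

Condition (C4) is trivial for complete data. It holds in the censoring example of [11] when the censoring distribution is estimated uniformly at the rate $n^{-1/2}$. If responses are missing at random with observation probability bounded below, the complete cases satisfy (C) with a different $\Lambda$ whenever the full data do. The results then apply with $n$ equal to the number of complete cases, and no propensity model is needed.

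### 3.2. Rates of convergence

Define

$$
\rho_x(\alpha)=n^{-s/(2s+1+2s\alpha)},\qquad \rho_v(\alpha)=n^{-1/(2+2\alpha)}.
$$

The univariate rates are $\rho_x(0)$ and $\rho_v(0)$.

**Theorem 1.** *Assume (C), and let $\kappa_0<1$. Suppose that either (a) $\sum_jk_j\le\kappa_0n$, or (b) Condition (K) holds and $k\le\kappa_0n$. Then the estimators of Section 2.2 satisfy, for all $j$, $x\in[0,1]$ and $v$,*

$$
\|\hat m_{x,j}(x)-m_{x,j}(x)\|+\|\hat m_{x,j}-m_{x,j}\|_2=O_p(\rho_x(0)),\qquad \|\hat m_{v,j}(v)-m_{v,j}(v)\|=O_p(\rho_v(0)).
$$

Part (a) is a Hilbertian version of a familiar argument for many covariates [2]. Part (b) reaches the threshold at which a giant component appears under the uniform design [1]. The next theorem is our main upper bound.

**Theorem 2.** *Assume (C) and (K). Let $k=n(\log n)^{\alpha_n}$, where $\alpha_n$ is bounded and $(\log n)^{\alpha_n}\ge\kappa_1$ for some $\kappa_1>1$. Fix $0<\varepsilon<1$. The estimators of Section 2.4 have the following properties for all $j$, $x\in[0,1]$ and $v$.*

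*(i) With $\rho=\rho_x((1+\varepsilon)\alpha_n)$,*

$$
\|\hat m_{x,j}(x)-m_{x,j}(x)\|+\|\hat m_{x,j}-m_{x,j}\|_2=O_p(\rho).
$$

*(ii) With $\rho=\rho_v((1+\varepsilon)\alpha_n)$,*

$$
\|\tilde m_{v,j}(v)-m_{v,j}(v)\|=O_p(\rho).
$$

### 3.3. Lower bounds

**Theorem 3.** *Assume (K). Let $\alpha_n$ be as in Theorem 2 and $k\ge n(\log n)^{\alpha_n}$. Fix $0<\varepsilon<1$, $j$ and $x\in[0,1]$. There is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\check m}\ \sup_P\ P\big\{\|\check m-m_{x,j}(x)\|\ge c\,\rho_x((1-\varepsilon)\alpha_n)\big\}\ge\tfrac12 .
$$

*The infimum is over all estimators, and the supremum is over distributions with complete responses satisfying (C). The same holds for $m_{v,j}(v)$ with $\rho_v$ in place of $\rho_x$. Both bounds remain true for Gaussian errors and designs with $\sup|p-1|=o(1)$.*

Letting $\varepsilon$ decrease to zero in Theorems 2 and 3 gives the following.

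**Corollary 1.** *Assume (C) and (K), and consider pointwise error.*

*(i) If $k=n(\log n)^{\alpha+o(1)}$ with $\alpha>0$, the minimax rates for $m_{x,j}$ and $m_{v,j}$ are*

$$
n^{-s/(2s+1+2s\alpha)+o(1)}\qquad\text{and}\qquad n^{-1/(2+2\alpha)+o(1)}.
$$

*(ii) If $k/n\to\kappa\in(1,\infty)$, the minimax rate for $m_{v,j}$ is*

$$
n^{-1/2}\exp\Big\{\big(\tfrac12+o(1)\big)\frac{\log\kappa\,\log n}{\log\log n}\Big\}.
$$

*(iii) The univariate rates are unattainable if $\liminf k/n>1$. No polynomial rate is attainable if $\log(k/n)/\log\log n\to\infty$.*

**Remark 1.** The exponents come from the following balance. Under a nearly uniform design there are about $k(n/k)^{2L}$ paths with $2L$ edges, and these paths remove confounding up to an error of about $L^{-L}$. When $k/n$ is a power of $\log n$ and $L\asymp\log n/\log\log n$, both quantities are powers of $n$.

## 4. Conclusion and discussion

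The rate theory of [11] for fixed numbers of levels extends to a sharp threshold and to exact pointwise exponents beyond it. Our estimators are not the smooth backfitting estimator, and our conditions and those of [11] are not nested. We need less smoothness of the design and fewer moments, but (C3) conditions on all predictors and (C4) requires parametric accuracy of $\hat\psi$. We do not treat uniform convergence or limit distributions, and we do not claim that the $L^2$ bound in Theorem 2 is sharp. The case $k/n\to1$ is not resolved at the level of exact orders.

Theorem 3 extends to $d_u\ge3$ by adding independent predictors with zero effects. We have no matching upper bound in that case.

## Appendix

### A.1. A transfer operator

In Sections A.1 and A.2 we assume (C1) and (K), and put $\kappa=k/n$. Integrals over $\mathcal U_1$ and $\mathcal U_2$ are averages.

Let $K$ be the density of $U$. For a real function $f$ of an observation, put $K_f(u_1,u_2)=K(u_1,u_2)\mathrm E\{f\mid U=(u_1,u_2)\}$. We view these kernels as operators from $L^2(\mathcal U_2)$ to $L^2(\mathcal U_1)$ and define

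$$
S=KK^*,\quad S_f=K_fK^*-KK_f^*,\quad S_{f,g}=K_{fg}K^*-K_fK_g^*-K_gK_f^*+KK_{fg}^*.
$$

Let $O$ and $O'$ be independent observations conditioned on $U=(u,u_2)$ and $U=(u',u_2)$. The three kernels at $(u,u')$ are then the averages over $u_2$ of $K(u,u_2)K(u',u_2)$ multiplied, respectively, by

$$
1,\qquad \mathrm E\{f(O)-f(O')\},\qquad \mathrm E[\{f(O)-f(O')\}\{g(O)-g(O')\}]. \tag{A.1}
$$

Note that $S_f^*=-S_f$. Let $\sigma\ge\sigma_1\ge\sigma_2\ge\cdots\ge0$ be the eigenvalues of $S$, and let $\phi$ be the positive unit eigenvector for $\sigma$.

**Lemma 1.** *We have $1\le\sigma\le\Lambda$, $\sigma_i\le\Lambda/(i+1)$, $\Lambda^{-5}\le\phi\le\Lambda^2$ and $\sigma-\sigma_1\ge\Lambda^{-6}$.*

*Proof.* The first two claims follow from $\langle1,S1\rangle\ge1$ and $\operatorname{tr}S=\int K^2\le\Lambda$. The kernel of $S$ lies in $[\Lambda^{-2},\Lambda^2]$. Thus $\phi=S\phi/\sigma\le\Lambda^2$, whence $\int\phi\ge\Lambda^{-2}$ and $\phi\ge\Lambda^{-5}$. If $a\phi\perp\phi$, then

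$$
2\langle a\phi,(\sigma-S)a\phi\rangle=\iint\{a(u)-a(u')\}^2\phi(u)\phi(u')S(u,u')\ge2\Lambda^{-6}\|a\phi\|_2^2,
$$

since $S(u,u')\ge\Lambda^{-6}\phi(u)\phi(u')$. □

Let $R_0$ be the inverse of $\sigma-S$ on $\phi^\perp$, extended by $R_0\phi=0$. Put $c_0=\langle1,\phi\rangle^2\ge\Lambda^{-4}$ and

$$
\Gamma(f,g)=c_0\big\{\langle\phi,S_{f,g}\phi\rangle-2\langle S_f\phi,R_0S_g\phi\rangle\big\}.
$$

This form is symmetric and bilinear. For Hilbert-valued arguments, all these objects are defined coordinatewise in orthonormal bases.

**Lemma 2.** *Let $f$ be a real function of $Z$.*

*(i) $\Gamma(f,g)$ depends on $g$ only through $\mathrm E(g\mid W)$, and it vanishes if $g=a(U_1)+a'(U_2)$.*

*(ii) If $\int f\,d\nu=0$, then $\Gamma(f,f)\ge c\|f\|_2^2$.*

*(iii) There is a function $\tilde p$ with $c\le\tilde p\le C$ such that $|\Gamma(f,g)-\int fg\tilde p\,d\nu|\le C\|f\|_1\|g\|_1$ for all real functions $f,g$ of $Z$.*

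*Proof.* The first claim in (i) is immediate. For $g=a(U_1)+a'(U_2)$, (A.1) gives $S_g=aS-Sa$ and $S_{f,g}=aS_f-S_fa$. Hence $S_g\phi=(\sigma-S)(a\phi)$ and $\langle\phi,S_{f,g}\phi\rangle=2\langle a\phi,S_f\phi\rangle$. Since $S_f\phi\perp\phi$, the two terms of $\Gamma$ cancel. This calculation is valid for any function $f$ of $W$.

For (ii), put $a=(R_0S_f\phi)/\phi$ and $f'=f-a(U_1)$. Then $S_{f'}\phi=0$, so $\Gamma(f,f)=\Gamma(f',f')=c_0\langle\phi,S_{f',f'}\phi\rangle$. By (A.1), the kernel $S_{f',f'}$ is at least $\Lambda^{-2}\min\operatorname{Var}(f\mid U)$. The conditional density of $Z$ given $U$ is at least $\Lambda^{-2}$, so $\operatorname{Var}(f\mid U)\ge\Lambda^{-2}\|f\|_2^2$.

For (iii), the terms containing $K_{fg}$ give $\int fg\tilde p\,d\nu$ with

$$
\tilde p(z)=2c_0\iint p(z,u_1,u_2)\,\phi(u_1)\,(K^*\phi)(u_2).
$$

The other terms are bounded using $\sup|K_f|\le\Lambda\|f\|_1$ and $\|R_0\|\le\Lambda^6$. □

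Let $R(\zeta)=(\zeta-S)^{-1}$. Define $N_l$ and $M_l$ by the expansions at infinity

$$
\sum_{l\ge0}\frac{N_l}{\zeta^{l+1}}=\langle1,R1\rangle,\qquad \sum_{l\ge0}\frac{M_l}{\zeta^{l+1}}=\mathcal M(\zeta):=\langle1,RS_{f,g}R1\rangle+2\langle1,RS_fRS_gR1\rangle. \tag{A.2}
$$

To interpret these, divide a path into $l$ pairs of edges. A term of $f_I\otimes g_I$ takes its two factors from the same pair or from different pairs, and the two orders of different pairs contribute equally by transposition. Hence, by (A.1), $M_l$ is the average over all alternating sequences of $2l+1$ vertices of the product of $K$ along the sequence, multiplied by the conditional mean of $f_I\otimes g_I$. The expectation of $\hat M_l$ is the same average with the sequences that repeat a vertex given weight zero. The same relation holds between $N_l$ and $\hat N_l$.

Near $\sigma$ we have $R(\zeta)=(\zeta-\sigma)^{-1}\phi\otimes\phi+R_0+O(\zeta-\sigma)$. Since $\langle\phi,S_f\phi\rangle=\langle\phi,S_g\phi\rangle=0$, the pole of order three cancels, and

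$$
\mathcal M(\zeta)=\frac{\Gamma(f,g)}{(\zeta-\sigma)^2}+\frac{\Gamma_1}{\zeta-\sigma}+O(1) \tag{A.3}
$$

for some $\Gamma_1$.

### A.2. Some lemmas on path statistics

Let $f$ be a Euclidean-valued function of $Z$ and $g$ a Hilbert-valued function of an observation. We call the pair *admissible with constant* $F\ge1$ if $\|f\|_2^2\le F$, $\mathrm E(\|g\|^2\mid W)\le C$, and

$$
\Big\|\int f\otimes\chi\,d\nu\Big\|\le C\sup\|\chi\|\quad\text{for all bounded Hilbert-valued }\chi. \tag{A.4}
$$

Condition (A.4) holds if $\|f\|_1\le C$. It also holds for $f=\Phi$ by Bessel's inequality. For an admissible pair, the kernels $K_f$, $K_g$ and $K_{f\otimes g}$ are bounded in norm by $C$. Summing squares over coordinates gives

$$
\|\mathcal M(\zeta)\|\le C(\|R(\zeta)\|^2+\|R(\zeta)\|^3). \tag{A.5}
$$

Lemma 1 and Cauchy's formula then give $\|\Gamma(f,g)\|+\|\Gamma_1\|\le C$.

The kernel of an alternating product of $r\ge1$ factors $K,K^*$ is at most $\Lambda^2\sigma^{r/2}$. Put $\vartheta=\sqrt\sigma/\kappa$. It follows that the expected number of walks made of $r$ distinct observations is at most

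$$
C\vartheta^r\ \text{ if one end is prescribed},\qquad C\vartheta^r/k\ \text{ if both ends are prescribed}. \tag{A.6}
$$

**Lemma 3.** *Let $(f,g)$ be admissible, $\kappa\ge1$ and $L\le\log n$. Then*

$$
\max_{1\le l\le L}\sigma^{-l}\big(|\hat N_l-N_l|+\|\hat M_l-M_l\|\big)=O_p\big(L^4\kappa^L\sqrt{F/n}\big).
$$

*This remains true if $\hat M_l$ is computed from $g_i+\Delta_i$, for arbitrary random $\Delta_i$ with $\sum_i\|\Delta_i\|^2=O_p(1)$.*

*Proof.* Let $O_l$ be the number of pairs $I,I'\in\mathcal I_l$ with a common edge. Fix $2l$ indices and condition on values of $U$ for which they form a path $I$. A path $I'$ that shares an edge with $I$ contains $j\ge1$ maximal runs of edges of $I$. Each run is a subpath of $I$, so its direction and its positions in $I$ and $I'$ can be chosen in at most $Cl^3$ ways.

The rest of $I'$ consists of $j-1$ walks with both ends prescribed and at most two walks with one end prescribed. These use disjoint sets of other observations and have total length less than $2l$. By independence, (A.6) and $\vartheta\le\sqrt\sigma$, the conditional expected number of such $I'$ is at most

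$$
\sum_{j\ge1}(Cl^3)^jk^{1-j}\sigma^l\le Cl^3\sigma^l.
$$

Since $\mathrm E|\mathcal I_l|\le Ck\vartheta^{2l}$ and $w_l\le C\kappa^{2l}/k$, we obtain

$$
w_l^2\,\mathrm EO_l\le Cl^3\sigma^{2l}\kappa^{2l}/n. \tag{A.7}
$$

Given all the $U_i$, the second moment of $\|f_I\otimes g_I\|$ is at most $Cl^4F$. Disjoint index tuples give independent summands. Hence the variance of $\hat M_l$ is at most $Cl^4Fw_l^2\mathrm EO_l$.

For the bias, split a vertex sequence at two positions where a vertex repeats, and apply the kernel bound preceding (A.6). There are at most $Cl^2$ choices of positions, and each imposes a constraint of measure at most $C/k$. Thus $\|\mathrm E\hat M_l-M_l\|\le Cl^4\sqrt F\sigma^l/k$. The argument for $\hat N_l$ is the same.

Finally, the errors $\Delta_i$ change $\hat M_l$ by at most

$$
\Big(\sum_i\|\Delta_i\|^2\Big)^{1/2}\cdot w_l\Big\{\sum_i\Big(\sum_{I\ni i}\|f_I\|\Big)^2\Big\}^{1/2}.
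$$

The second factor has second moment at most $Cl^3Fw_l^2\mathrm EO_l$. Applying (A.7) and summing the normalized second moments over $l$ completes the proof. □

**Proposition 1.** *In the setting of Lemma 3, suppose that $L\asymp\log n/\log\log n$ and $\kappa^L\sqrt{F/n}\le n^{-c}$. Then, uniformly over admissible pairs,*

$$
\|\hat\Gamma(f,g)-\Gamma(f,g)\|=O_p\Big(e^{o(L)}\kappa^L\sqrt{F/n}+L^{-(1-o(1))L}\Big).
$$

*Proof.* Let $\eta$ be the maximum in Lemma 3 plus $(2\Lambda/q)^\ell$. The latter term equals $L^{-(1-o(1))L}$. We work on an event of probability tending to one on which $\eta\le n^{-c'}$ for some $c'>0$. Write $O^*(x)$ for a quantity of norm at most $e^{o(L)}x$. Note that $H=e^{o(L)}$ and $C^q=H^{o(1)}$.

Define

$$
\omega(\zeta)=\prod_{i=1}^q\frac{\zeta-\sigma_i}{\sigma-\sigma_i},\qquad Q_*=\omega^3 .
$$

Then $Q_*(\sigma)=1$ and $|Q_*|_1\le C^q$. By Lemma 1, $\omega R$ is holomorphic on $|\zeta|>\Lambda/q$ except at $\sigma$, and its norm is at most $C^q$ on $|\zeta|=2\Lambda/q$. By (A.5), $Q_*\mathcal M$ has the same two properties.

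Let $P$ have degree at most $3q+2$ and satisfy $|P|_1\le CH$. By (A.2),

$$
(PQ_*)(T)M_l=\frac1{2\pi i}\oint_{|\zeta|=2\Lambda}\zeta^lP(\zeta)Q_*(\zeta)\mathcal M(\zeta)\,d\zeta .
$$

Move the contour to $|\zeta|=2\Lambda/q$ and compute the residue at $\sigma$ from (A.3). Doing the same for $N_l$ and adding the sampling errors gives, for $\ell\le l\le\ell+3q$,

$$
\begin{aligned}
\sigma^{-l}(PQ_*)(T)\hat N_l&=c_0P(\sigma)+O^*(\eta),\\
\sigma^{-l}(PQ_*)(T)\hat M_l&=P'(\sigma)\Gamma(f,g)+O^*(|P(\sigma)|+\eta).
\end{aligned}\tag{A.8}
$$

The spectral gap implies $|\tilde\sigma-\sigma|\le C(e^{-cL}+\eta)\le H^{-2}$, so $(\sigma,Q_*)$ is feasible in (2.2). Apply the first line of (A.8) with $P=\zeta-\sigma$ and the second with $P=(\zeta-\sigma)^2$. This shows that the minimum of (2.2) is $\sigma^\ell O^*(\eta)$.

Now let $(t,Q)$ be the minimizer and put $P=(\zeta-t)Q$. Since $|t-\sigma|\le2H^{-2}$, we have $Q(\sigma)=1+O(C^q/H)=1+o(1)$. The bound on the minimum gives $Q_*(T)P(T)\hat N_\ell=\sigma^\ell O^*(\eta)$, so (A.8) yields $P(\sigma)=O^*(\eta)$. Therefore $t-\sigma=O^*(\eta)$. In turn, each of $P'(\sigma)$, $Q_*(t)$ and $(t/\sigma)^\ell$ equals $1+O^*(\eta)$.

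Put $y_l=P(T)\hat M_l$. The bound on the minimum also gives $y_{l+1}-ty_l=\sigma^\ell O^*(\eta)$ for $\ell\le l\le\ell+3q$. Iterating, we get

$$
Q_*(T)y_\ell=Q_*(t)y_\ell+\sigma^\ell O^*(\eta).
$$

By (A.8), the left side equals $\sigma^\ell\{\Gamma(f,g)+O^*(\eta)\}$. Hence $\hat\Gamma(f,g)=t^{-\ell}y_\ell=\Gamma(f,g)+O^*(\eta)$, and Lemma 3 finishes the proof. □

### A.3. Proof of Theorem 1

We first show that $\operatorname{tr}\Omega\ge cn$ with probability tending to one. This is immediate in case (a), and in case (b) when $k_1+k_2\le n/2$. In the remaining case $k\asymp n$.

Consider the graph of the first $n'=\lceil\sqrt{\kappa_0}\,n\rceil$ observations. For this graph $\vartheta=\sqrt\sigma n'/k$ lies in $[\kappa_0^{-1/2},C]$. Fix $l$, and let $n_u$ count the paths with $2l$ edges starting at $u\in\mathcal U_1$. By Lemma 1,

$$
\mathrm En_u=(n'/k)^{2l}(S^l1)(u)+o(1)\ge c\vartheta^{2l}.
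$$

Given one such path, a second one either follows it for some number of edges and then uses only other observations, or contains a run of other observations with both ends prescribed. Thus (A.6) gives

$$
\mathrm En_u^2\le\mathrm En_u\Big\{C\sum_{r=0}^{2l}\vartheta^r+o(1)\Big\}\le C\vartheta^{2l}\,\mathrm En_u .
$$

Therefore $P(n_u>0)\ge c_1$ for large $n$, where $c_1>0$ does not depend on $l$.

Call a vertex *large* if its component has more than $2l$ vertices. Changing one observation changes the status of $O(l)$ vertices. By the Efron–Stein inequality, with probability tending to one a fraction at least $c_1/2$ of $\mathcal U_1$ is large. The same holds for $\mathcal U_2$ by symmetry. By (C1), with probability tending to one at least $c_2n$ of the remaining observations join two large vertices, where $c_2>0$ does not depend on $l$.

The rank of the matrix of level indicators is the number of vertices minus the number of components. The large vertices lie in at most $(k_1+k_2)/(2l)$ components, so adding these observations raises the rank by at most that amount. Hence $\operatorname{tr}\Omega\ge c_2n-(k_1+k_2)/(2l)$, and it suffices to take $l$ large.

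Next put $G_n=\boldsymbol\Phi^\top\Omega\boldsymbol\Phi/n$ and condition on all the $U_i$. The $Z_i$ are then independent with densities at least $\Lambda^{-2}$, so

$$
\mathrm E(G_n\mid U_1,\dots,U_n)\succeq n^{-1}\sum_i\Omega_{ii}\operatorname{Cov}\{\Phi(Z_i)\mid U_i\}\succeq\Lambda^{-2}n^{-1}(\operatorname{tr}\Omega)\,\mathrm{Id},
$$

where $U_i$ here denotes the nominal vector of observation $i$. Replacing $Z_i$ changes $nG_n$ in Frobenius norm by at most $C(\sqrt J|r_i|+J)$, where $r_i$ is row $i$ of $\Omega\boldsymbol\Phi$. Since $\sum|r_i|^2\le CnJ$, the Efron–Stein inequality bounds the conditional variance of $G_n$ by $CJ^2/n=o(1)$. Thus $G_n\succeq c\,\mathrm{Id}$ with probability tending to one.

Write $m_J=\theta^\top\Phi$ and $\epsilon_i=\psi_i-\mathrm E(\psi_i\mid W_i)$. On this event, for any vector $b$,

$$
b^\top(\hat\theta-\theta)=\sum_ia_i\{\epsilon_i+(m-m_J)(Z_i)+\hat\psi_i-\psi_i\},\qquad \sum_ia_i^2=\frac{b^\top G_n^{-1}b}{n}\le\frac{C|b|^2}{n},
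$$

where the $a_i$ depend only on the predictors. The noise term has conditional second moment at most $C|b|^2/n$. By Cauchy–Schwarz, (2.1) and (C4), the other terms are $O_p(|b|/\sqrt n)$ uniformly in $b$.

For a discrete component $|b|\le C$. For the resmoothed value at $x$, we have $|b|^2\le Cn^{1/(2s+1)}$ and an approximation error $O(n^{-s/(2s+1)})$, both uniformly in $x$. This proves the pointwise bounds, and integrating over $x$ proves the $L^2$ bound. □

### A.4. Proof of Theorem 2

Put $\tau=1/s$ in part (i) and $\tau=0$ in part (ii), so that $n^{-1/2}=\rho^{1+\tau/2+(1+\varepsilon)\alpha_n}$. By (2.4), $L\asymp\log n/\log\log n$ and

$$
L^{-(1-o(1))L}=o(\rho),\qquad e^{o(L)}\kappa^L\sqrt{\rho^{-\tau}/n}=e^{o(L)}\rho^{1+\varepsilon\alpha_n/2}=o(\rho). \tag{A.9}
$$

The last step uses $\alpha_n\log(1/\rho)\ge cL\log\kappa_1$.

For both choices of $f$ in Section 2.4, the pair $(f,g)$ with $g=(\psi,\Psi)$ is admissible with $F=CJ$. Let $\mathcal E=1/n+\|\hat\Gamma(f,(\hat\psi,\Psi))-\Gamma(f,g)\|$ and $e=m-\hat m$. By Lemma 2(i), $\mathsf A_{m'}\Gamma(f,g)=\Gamma(f,m-m')$ for every $m'\in\mathcal A$. Comparing $\hat m$ with $m$ in (2.3) therefore gives

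$$
\|\Gamma(f,e)\|\le C\mathcal E. \tag{A.10}
$$

Write $e=\theta^\top\Phi+(e-e_J)$, where $\|\theta\|\le\|e\|_2$. Apply Lemma 2(ii) and (iii) to the coordinates of $e$ and sum, to obtain

$$
c\|e\|_2^2\le\langle\theta,\Gamma(\Phi,e)\rangle+C\|e-e_J\|_2\|e\|_2 .
$$

With (2.1) and (A.10), this yields

$$
\|e\|_2\le C(\mathcal E+J^{-s}). \tag{A.11}
$$

*Part (i).* Proposition 1 and (A.9) give $\mathcal E=O_p(\rho)$, which proves the $L^2$ bound. On $I_x$, expand

$$
e_{x,j}(t)=\sum_{a=0}^{s-1}\gamma_a\{J(t-x)\}^a+O(J^{-s}),\qquad \gamma_0=e_{x,j}(x).
$$

The sum of the other components of $e$ does not depend on $x_j$ and has $L^2$ norm at most $\|e\|_2$. Since $\|\chi_a\|_1\le1$, Lemma 2(iii) gives

$$
\Gamma(\chi_a,e)=\sum_{a'=0}^{s-1}\gamma_{a'}\,J\int_{I_x}\{J(t-x)\}^{a+a'}\tilde p_j(t)\,dt+O(\|e\|_2+J^{-s}),
$$

where $\tilde p_j\ge c$ is the marginal of $\tilde p$. After rescaling, the coefficient matrix is the Gram matrix of $s$ monomials on a unit interval in $[-1,1]$, with a weight bounded below. Its inverse is therefore bounded, and (A.10) and (A.11) give $\|\gamma_0\|=O_p(\rho)$.

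*Part (ii).* Here $J\asymp\rho^{-1/2}$ and $J^{-s}\le\rho$. Proposition 1, (A.9) and (A.11) give $\|e\|_2=O_p(\rho^{3/4})$. Using only the first subsample multiplies the error bound by at most $(\log\log n)^{L+1}=n^{o(1)}$. Hence, with $G=\Gamma(\Phi,\Phi)\succeq c\,\mathrm{Id}$,

$$
\|\hat G-G\|=O_p(\rho^{1/2}n^{o(1)}).
$$

In particular, $\|\hat f\|_2\le C$ with probability tending to one. Condition on the predictors in the first subsample, which determine $\hat f$. Discarding that subsample changes the error bound only by a factor $e^{o(L)}$. So Proposition 1 with $F=C$ and (A.9) show that the correction in (2.5) equals $\Gamma(\hat f,e)+O_p(\rho)$. No independence of $\hat m$ is needed here, because $\|\mathsf A_{\hat m}\|\le C$. Finally,

$$
\Gamma(\hat f,e)=b^\top\hat G^{-1}G\theta+O_p(J^{-s})=b^\top\theta+O_p(\rho^{5/4}n^{o(1)}+\rho),
$$

and $b^\top\theta=e_{v,j}(v)$. □

### A.5. Proof of Theorem 3

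We construct two priors that induce the same law of the predictors and have opposite regression maps. In this proof $\kappa=(\log n)^{\alpha_n}\le k/n$.

#### A.5.1. Parameters

Put $\tau=1/s$ for a continuous component and $\tau=0$ for a discrete one. Let

$$
\rho=n^{-1/\{2+\tau+2(1-\varepsilon)\alpha_n\}},\qquad h=\rho^\tau,\qquad \beta=c\rho .
$$

Choose a bounded centered function $\varphi$ of the relevant predictor that equals one at the point of interest. In the continuous case take $\varphi=\varphi_0((x_j-x)/h)$, where $\varphi_0$ is smooth, even and supported in $[-1,1]$, with $\varphi_0(0)=1$ and $\int_0^1\varphi_0=0$. For small $c$, the function $\beta\varphi$ and its first $s$ derivatives are bounded by one. In both cases the support of $\varphi$ has measure $O(h)$.

Define

$$
D=\Big\lfloor\frac{(2-\varepsilon)\log(1/\rho)}{\log\log n}\Big\rfloor,\qquad \lambda=\frac1{\sqrt D\log D},\qquad \lambda_i=\frac{i\lambda}D\quad(1\le i\le D).
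$$

Let $\omega(\zeta)=\prod_{i=1}^D(\zeta-\lambda_i)$. The Lagrange weights for extrapolation from the $\lambda_i$ to $-1$ are $\varpi_i=-\omega(-1)/\{(1+\lambda_i)\omega'(\lambda_i)\}$, and they sum to one. Since $|\omega'(\lambda_i)|=(\lambda/D)^{D-1}(i-1)!(D-i)!$,

$$
\sum_i|\varpi_i|\le(4e/\lambda)^D=\rho^{-1+\varepsilon/2+o(1)}.
$$

Thus $\beta\le\beta\sum|\varpi_i|\le\delta^2$ for large $n$, where $\delta=n^{-\gamma}$ for a fixed $\gamma>0$. Choose $a,b\in\mathbb R^D$ with $|a_i|=|b_i|$ and $2(1+\lambda_i)a_ib_i=-\beta\varpi_i$. Then $|a|,|b|\le\delta$ and

$$
\beta+2\sum_ia_ib_i(1+\lambda_i)=0. \tag{A.12}
$$

For $d\ge0$, put

$$
\beta_d=\sum_ia_ib_i(1+\lambda_i)^2\lambda_i^d=\frac\beta2\,\omega(-1)\sum_i\frac{\lambda_i^d}{\omega'(\lambda_i)}.
$$

The last sum is a divided difference of $\zeta^d$. It vanishes for $d\le D-2$. Otherwise it is the complete homogeneous symmetric polynomial of degree $d-D+1$ in the $\lambda_i$, which is at most $(1-\lambda)^{-D}$. Hence

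$$
\beta_d=0\quad(d\le D-2),\qquad \sup_d|\beta_d|\le\beta e^{o(D)}. \tag{A.13}
$$

#### A.5.2. A bounded substitute for a Gaussian field

Fix an even integer $r\ge6/\gamma$. The product of $D$ Gauss–Hermite rules with $r+1$ nodes has the moments of $N(0,\mathrm{Id}_D)$ up to total degree $2r$. By Carathéodory's theorem, so does a probability measure $\pi_1$ on at most $(D+1)^{2r}$ of its points. The coordinates of these points are bounded by a constant depending only on $r$.

Let $\pi_2$ be the image of $\pi_1$ under random independent sign changes of the coordinates. It has the same moments up to degree $2r$. For each pair of points $\xi,\xi'$ from the two supports, Hoeffding's inequality gives

$$
P\Big\{\Big|\sum_i\lambda_i\xi_i\xi_i'\Big|>(\log D)^{-1/4}\Big\}\le2\exp\{-c(\log D)^{3/2}\}.
$$

By a union bound, we can fix the signs so that these sums are $o(1)$ uniformly over all pairs.

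Let $\mathrm{He}_j$ be the orthonormal Hermite polynomials, and define the truncated Mehler kernel

$$
\mathcal K(\xi,\xi')=\sum_{j_1+\dots+j_D\le r}\ \prod_{i=1}^D\lambda_i^{j_i}\mathrm{He}_{j_i}(\xi_i)\mathrm{He}_{j_i}(\xi_i').
$$

It is the sum of the Taylor coefficients of orders $0,\dots,r$ of

$$
\zeta\mapsto\prod_i\sum_{j=0}^r(\zeta\lambda_i)^j\mathrm{He}_j(\xi_i)\mathrm{He}_j(\xi_i').
$$

For $|\zeta|\le2$ this product equals $\exp\{\zeta\sum\lambda_i\xi_i\xi_i'+O(D\lambda^2)\}=1+o(1)$. Cauchy's estimates show that $\mathcal K=1+o(1)$ uniformly on the two supports.

We compare two random fields $(\xi_u)$ on a finite bipartite tree. The *discrete field* has density $\prod_{\text{edges}}\mathcal K$ with respect to the product of $\pi_1$ and $\pi_2$ over the vertices of the two types. The *Gaussian field* is centered, with independent coordinates and $\operatorname{Cov}(\xi_{u,i},\xi_{u',i})=\lambda_i^{\operatorname{dist}(u,u')}$.

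The two fields have the same moments up to total degree $r$. To see this, integrate out a leaf. In both fields, a product of Hermite polynomials of total degree at most $r$ at the leaf is replaced by $\prod\lambda_i^{j_i}$ times the same product at its neighbor. For the discrete field this uses the moment matching up to degree $2r$. The total degree does not increase, so induction applies.

#### A.5.3. The priors

Given $\xi_u$ in the support of $\pi_j$ for every $u\in\mathcal U_j$, $j=1,2$, define the design density

$$
p_\xi(z,u_1,u_2)=\mathcal Z(\xi)^{-1}\mathcal K(\xi_{u_1},\xi_{u_2})\exp\{\varphi(z)a^\top(\xi_{u_1}+\xi_{u_2})\},
$$

where $\mathcal Z(\xi)$ is the normalizing constant. Then $p_\xi=1+o(1)$ uniformly. For a unit vector $\mathbf e\in\mathbb H$, let $Y_i=(B/2)y_i\mathbf e$, where

$$
y_i=\pm\mu_i+\epsilon_i,\qquad \mu_i=\beta t_i+b^\top(\xi_{U_{i1}}+\xi_{U_{i2}}),\qquad t_i=\varphi(Z_i),
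$$

and the $\epsilon_i$ are independent standard normal variables. These models satisfy (C) for large $n$. The two signs give target values $\pm(B\beta/2)\mathbf e$.

Under both signs, give $\xi$ the prior proportional to $\mathcal Z(\xi)^n\prod_{u\in\mathcal U_1}\pi_1(d\xi_u)\prod_{u\in\mathcal U_2}\pi_2(d\xi_u)$. The factor $\mathcal Z(\xi)^n$ cancels the normalizing constants in the likelihood. Consequently, given the predictors, the law of $\xi$ factorizes over the components of the graph. By the method of two fuzzy hypotheses [16, Section 2.7.4], it suffices to show that the total variation distance between the two mixture laws of the data tends to zero.

#### A.5.4. The graph

The following hold with probability tending to one, uniformly in $\xi$.

(G1) Every component has at most $\log^2n$ edges.

(G2) At most $\log n$ components contain a cycle, counting double edges as cycles.

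(G3) At most $nh\kappa^{-D}e^{o(D)}$ pairs of distinct edges $(i,i')$ lie in a common tree component and satisfy $t_{i'}\ne0$ and $d(i,i')\ge D-1$. Here $d(i,i')$ is the distance between their nearest endpoints.

For (G1), explore a component vertex by vertex until more than $\log^2n$ edges are revealed. Given the past, each unrevealed observation meets the next vertex of $\mathcal U_j$ with probability at most $(1+o(1))/k_j$. The exploration is thus dominated by a two-type Galton–Watson process with binomial offspring. Its two means are bounded, and their product is at most $(1+o(1))\kappa_1^{-2}<1$. The total progeny therefore has a uniform exponential tail, and a union bound over the $n$ observations gives (G1).

The expected number of cycles with $l$ edges is at most $\{(1+o(1))/\kappa\}^l$, which gives (G2). The expected number of paths with $d+2$ edges whose first edge has $t_{i'}\ne0$ is at most $Cnh\{(1+o(1))/\kappa\}^{d+1}$. Summing over $d\ge D-1$ and using Markov's inequality gives (G3).

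#### A.5.5. Comparison of the mixtures

Fix predictors satisfying (G1)–(G3). For a component $\mathcal C$, put

$$
\Theta_0=\sum_{i\in\mathcal C}t_ia^\top(\xi_{U_{i1}}+\xi_{U_{i2}}),\qquad \Theta_\pm=\Theta_0+\sum_{i\in\mathcal C}(\pm y_i\mu_i-\mu_i^2/2).
$$

The conditional density of $y$ with respect to $N(0,\mathrm{Id}_n)$ is

$$
\prod_{\mathcal C}\frac{\mathrm E_{\mathcal C}e^{\Theta_\pm}}{\mathrm E_{\mathcal C}e^{\Theta_0}}, \tag{A.14}
$$

where $\mathrm E_{\mathcal C}$ refers to the discrete field on $\mathcal C$, normalized if $\mathcal C$ has a cycle.

The event $\max|y_i|\le\log n$ has conditional probability tending to one. On it, each of the three exponents $\Theta$ is bounded by $\delta\log^4n$ under the discrete field. By (G2), the components with cycles contribute a factor $1+o(1)$ to (A.14).

Consider a tree component. Each $\Theta$ is a polynomial of degree at most two in $\xi$, so its moments up to order $r/2$ agree under the two fields. Under the Gaussian field, each fixed moment of $\Theta/(\delta\log^4n)$ is bounded. Also $\mathrm Ee^{2\Theta}=O(1)$, because $\Theta$ is at most a Gaussian variable with small mean and variance. The inequality

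$$
\Big|e^\Theta-\sum_{j\le r/2}\Theta^j/j!\Big|\le|\Theta|^{r/2+1}(1+e^\Theta)
$$

shows that the two expectations of $e^\Theta$ differ by $O(n^{-3})$. Both are $1+o(1)$. Replacing the discrete field by the Gaussian field on all tree components therefore changes (A.14) by a factor $1+o(1)$.

Tilting a Gaussian field by $e^{\Theta_0}$ changes only its mean. It follows that the two conditional laws of $y$ are within $o(1)$ in total variation of $N(\pm\bar\mu,\mathrm{Id}+\Sigma)$, with a common $\Sigma\succeq0$. Here $\bar\mu$ and $\Sigma$ vanish on components with cycles, and on a tree $\bar\mu_i$ is the mean of $\mu_i$ under the tilted field.

In coordinate $j$, the sum of the field over the endpoints of an edge has variance $2(1+\lambda_j)$. For distinct edges of a tree, these sums have covariance $(1+\lambda_j)^2\lambda_j^{d(i,i')}$. By (A.12),

$$
\bar\mu_i=\sum_{i'\in\mathcal C,\ i'\ne i}t_{i'}\beta_{d(i,i')}.
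$$

Now Cauchy–Schwarz, (A.13), (G1) and (G3) give

$$
|\bar\mu|^2\le e^{o(D)}\beta^2nh\kappa^{-D}\le e^{o(D)}\rho^{\varepsilon\alpha_n}\longrightarrow0,
$$

since $\alpha_n\log(1/\rho)\ge cD\log\kappa_1$. By Pinsker's inequality, the total variation distance between the two Gaussian laws is at most $|\bar\mu|$. The predictors have the same law under both priors, so the distance between the two mixtures tends to zero. □
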